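# The price of a fixed chain graph: rate exponents for the chain fused lasso and its averages on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially clustered coefficient methods gain speed by replacing the spatial graph with a chain graph. A question of interest is how much accuracy this must cost when the chain and its edge weights are chosen as well as possible before the responses are seen. The question is answered for one coefficient observed in Gaussian noise at the $n$ sites of a dyadic grid of dimension $d\ge2$, when the coefficient is bounded and has total variation $O(n^{1-1/d})$. The best worst-case mean squared error of a convex average of $K$ such chain fits is shown to be
$$(Kn^2)^{-1/(2d+1)}+n^{-3/(3d+1)},$$
up to constants for fixed $K$ and up to a logarithmic factor in general. In the plane, the best single chain therefore has rate $n^{-2/5}$, which improves on the known guarantee $n^{-1/3}$. Averaging improves the exponent to $3/7$, and no number of chains reaches the minimax exponent $1/2$. The lower bound needs only two connected clusters. It persists when a group lasso penalty is added and both penalty levels are selected from a grid using the data. Both upper bounds are attained in linear time.

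*Keywords:* Chain graph; Fused lasso; Model averaging; Spatially clustered coefficients

## 1. Introduction

Many spatial effects are nearly constant within regions and change abruptly between them. The graph fused lasso is a natural estimator of such effects, but it is expensive on a large general graph. Li and Sang (2019) therefore replace the spatial graph with a minimum spanning tree (MST). Zhong et al. (2023) go further in their regularized spatially clustered coefficient (RSCC) model. They convert the tree into a chain by depth-first search (DFS), attach weights to its edges, and add a group lasso penalty. Their initial estimator uses a chain built from the locations alone, and their final estimator rebuilds the chain and the weights from the initial fit. They caution that a poorly chosen chain loses accuracy. We ask how much is lost by the *best* chain that can be fixed in advance, and whether averaging many chains recovers the loss.

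Two lines of work bear on this question. Firstly, rates for the full graph are well understood. On a $d$-dimensional grid with $n$ sites and total variation of order $n^{1-1/d}$, the graph fused lasso has mean squared error $n^{-1/d}$ up to logarithmic factors, and this rate is minimax (Hütter and Rigollet, 2016; Sadhanala et al., 2016). Zhang (2026) obtains sharp faster rates for rectangular clusters in the plane.

Secondly, Padilla et al. (2018), building on Herbster et al. (2009) and Cesa-Bianchi et al. (2013), show that a DFS chain at most doubles total variation. Together with Mammen and van de Geer (1997), this gives the rate $n^{-2/(3d)}$ for every DFS chain. To our knowledge, it is the best previous guarantee for a chain on this class. They also propose averaging several chain fits, observe an improvement numerically, and prove the same rate for a fixed number of chains. Their matching lower bound concerns signals whose variation is controlled only along a tree, so it does not limit a chain applied to a grid signal.

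We determine the best exponents for one chain and for averages of chains. The table omits logarithmic factors, and its third and fourth rows assume chains and weights that do not depend on the responses.

| Estimator | General $d\ge 2$ | $d=2$ | Status |
|---|---|---|---|
| Graph fused lasso | $n^{-1/d}$ | $n^{-1/2}$ | known, minimax |
| Any DFS chain | $n^{-2/(3d)}$ | $n^{-1/3}$ | known upper bound |
| Best weighted chain | $n^{-2/(2d+1)}$ | $n^{-2/5}$ | upper and lower bounds here |
| Best convex average of weighted chains | $n^{-3/(3d+1)}$ | $n^{-3/7}$ | upper and lower bounds here |

The main difficulty is that the lower bounds must cover every ordering of the sites, including orderings with long jumps, and every choice of the $n-1$ weights. We show that a chain which preserves small clusters must contain many short intervals with light end edges. These intervals force the fit to respond to the noise in nearby sites, and this local response does not cancel under averaging.

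Section 2 defines the estimators, and Section 3 constructs the chains that attain the rates. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Methodology

### 2.1. Model

Let $d\ge2$, let $N$ be a power of two, and let $\mathcal V=\{0,\dots,N-1\}^d$ be the grid of $n=N^d$ sites with its nearest-neighbor edges. We observe
$$y_i=\theta_i+\epsilon_i,\qquad i\in\mathcal V. \tag{1}$$
This is the spatially varying coefficient model with one covariate equal to one and the global intercept fixed at zero.

Write $\mathrm{TV}(\theta)$ for the sum of $|\theta_i-\theta_{i'}|$ over the grid edges, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{MSE}(\hat\theta,\theta)=n^{-1}E\|\hat\theta-\theta\|^2$. For a fixed $\tau\ge3$, put
$$\Theta=\{\theta\in[0,1]^{\mathcal V}:\ \mathrm{TV}(\theta)\le\tau N^{d-1}\}.$$
The order $N^{d-1}$ is that of one smooth boundary crossing the domain. We call $\theta=1_S$ a *two-cluster signal* if $S$ and its complement are nonempty and connected and $\mathrm{TV}(1_S)\le3N^{d-1}$.

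### 2.2. Weighted chains and their averages

A *weighted chain* $\mathcal C$ is an ordering $v_1,\dots,v_n$ of $\mathcal V$ with weights $w_1,\dots,w_{n-1}\in[0,\infty]$. Consecutive sites need not be neighbors. With the convention $\infty\cdot0=0$, its penalty and its fit are
$$\Omega(b)=\sum_{j=1}^{n-1}w_j|b_{v_{j+1}}-b_{v_j}|,\qquad F(y)=\operatorname*{argmin}_b\ \tfrac12\|y-b\|^2+\Omega(b).$$
Given $K$ weighted chains and a probability vector $\pi$, define for $\lambda_1>0$ and $\lambda_2\ge0$
$$\hat\theta_{\lambda_1,\lambda_2}=\sum_{k=1}^K\pi_k\operatorname*{argmin}_b\Big\{\tfrac12\|y-b\|^2+\lambda_1\Omega_k(b)+\lambda_2\|b\|\Big\}. \tag{2}$$
For $K=1$, Eq. (2) is the RSCC estimator in model (1), with rescaled tuning parameters. For $K>1$ and $\lambda_2=0$, it includes the averaged DFS estimator of Padilla et al. (2018).

## 3. Algorithm

For a power of two $r\le N$, divide $\mathcal V$ into cubes of side $r$, called *cells*. Each cell has $m=r^d$ sites, and the cells form a coarse grid of side $N/r$.

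### 3.1. A single chain

Call an ordering *$r$-coherent* if it lists the cells one after another and consecutive cells share a face. The Hilbert ordering is $r$-coherent for every $r$. Since every spanning tree of the grid is a Euclidean MST, the Hilbert ordering is also one of the possible non-adaptive MST-DFS chains of RSCC. Our single-chain estimator uses an $r$-coherent ordering with all weights equal to $m$.

### 3.2. An average of chains

For averaging, compact chains are a poor choice because they all pool the same neighbors. We instead use straight rows of cells that point in different directions.

**Algorithm 1** Average of directional chains.

*Input:* $y$, the noise level $\sigma$, and a budget of $K$ chains.

1. Set $K'=\min\{K,\lfloor n^{1/(3d+1)}\rfloor\}$ and $\Lambda=\log(eK')$. Let $r$ be the least power of two that is at least
$$r^*=\max\{(N\Lambda/K')^{1/(2d+1)},\ (N\Lambda^3)^{1/(3d+1)}\}.$$
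Let $\ell$ be the largest power of two that is at most $m/\Lambda$. Compute the cell means of $y$.
2. For $k=0,\dots,K'-1$, partition the coarse grid into the lines
$$\big\{(a,\ z_2+\lfloor ka/K'\rfloor \bmod N/r,\ z_3,\dots,z_d):\ 0\le a<N/r\big\},$$
indexed by $(z_2,\dots,z_d)$. Cut each line into *blocks* of $\ell$ consecutive cells.
3. For each $k$ and each block, run the one-dimensional fused lasso with penalty $\sigma$ on the $\ell$ cell means. Assign each fitted value to all sites of its cell.

*Output:* the mean of the $K'$ fits.

For each $k$, Step 3 computes the fit of one weighted chain. Its weights are $\infty$ within cells, $\sigma m$ between consecutive cells of a block, and $0$ between blocks. The output therefore has the form (2) with $\lambda_1=1$ and $\lambda_2=0$.

**Computational complexity.** The one-dimensional fused lasso takes linear time (Johnson, 2013), so each chain costs $O(n/m)$ once the cell means are known. Since $m\ge n^{1/(3d+1)}\ge K'$, the whole algorithm costs $O(n)$.

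## 4. Theorem

Theorem 1 gives the lower bound. Theorems 2 and 3 show that the estimators of Section 3 attain it, and Corollary 1 combines the three results. We use two assumptions.

**Assumption 1.** *The $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$ fixed.*

**Assumption 2.** *The orderings, the edge weights and $\pi$ do not depend on $y$.*

Throughout, $N\ge N_0$. The positive constants $N_0,c,C$ depend only on $d,\sigma,\tau$, and in particular not on $K$. Put
$$\phi_K=(Kn^2)^{-1/(2d+1)}+n^{-3/(3d+1)}.$$

**Theorem 1.** *For each $K$ there is a distribution $\nu$ on two-cluster signals with the following property. Take any $K$ weighted chains and any $\pi$. Under Assumptions 1 and 2, with probability at least $1/2$ over $\theta\sim\nu$:*

*(i) $\mathrm{MSE}(\hat\theta_{\lambda_1,\lambda_2},\theta)\ge c\,\phi_K$ for all $\lambda_1>0$ and $\lambda_2\ge0$;*

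*(ii) $\mathrm{MSE}(\hat\theta_{\hat\lambda_1,\hat\lambda_2},\theta)\ge c\,\phi_K$ for every data-dependent choice of $(\hat\lambda_1,\hat\lambda_2)$ from a fixed set of at most $e^{\sqrt n}$ pairs.*

Part (i) allows an oracle to tune the penalties to the signal. Part (ii) covers selection from a grid by an information criterion, and hence the initial RSCC estimator in model (1). Because $\nu$ does not depend on the chains, the same worst-case bound holds for chains drawn at random independently of $y$.

**Theorem 2.** *Let $r$ be the least power of two that is at least $N^{1/(2d+1)}$. Under Assumption 1, the fit along any $r$-coherent ordering with all weights equal to $r^d$ satisfies*
$$\sup_{\theta\in\Theta}\mathrm{MSE}(F(y),\theta)\le Cn^{-2/(2d+1)}.$$

Thus unequal weights cannot improve on the rate of the unweighted Hilbert chain.

**Theorem 3.** *Under Assumption 1, the output $\hat\theta$ of Algorithm 1 satisfies*
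$$\sup_{\theta\in\Theta}\mathrm{MSE}(\hat\theta,\theta)\le C\left\{\Big(\frac{\log(eK)}{Kn^2}\Big)^{1/(2d+1)}+\Big(\frac{\log n}{n}\Big)^{3/(3d+1)}\right\}.$$

**Corollary 1.** *Under Assumption 1, let $\mathcal R_K$ be the infimum of $\sup_{\theta\in\Theta}\mathrm{MSE}$ over all estimators (2) that satisfy Assumption 2 and have nonrandom $\lambda_1,\lambda_2$. Then*
$$c\,\phi_K\le\mathcal R_K\le C\,\phi_K(\log n)^{3/(3d+1)}\quad\text{for all }K,$$
*and $\mathcal R_K\asymp n^{-2/(2d+1)}$ for each fixed $K$.*

Up to logarithmic factors, the best error in the plane decreases as $K^{-1/5}n^{-2/5}$ until $K$ reaches $n^{1/7}$, and then stays at $n^{-3/7}$.

The exponents have a simple informal explanation. Erasing features of width $r$ costs $r/N$. To keep a cell of $m$ sites, a chain needs weights of order at most $m$, and it then pools at most about $m^2$ noisy observations. This gives variance $m^{-2}$, which averaging can reduce to $1/(Km^2)$. However, every such chain gives total weight at least about $1/m$ to the observations in a site's own cell. That shared part has variance $m^{-3}$ and cannot be averaged away.

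## 5. Discussion

In model (1), no method of the form (2) with fixed chains reaches the minimax exponent, even when its two penalty levels are tuned. The adaptive step of RSCC, which learns the chain and its weights from the responses, lies outside Assumption 2. Theorem 1 shows that some step of this kind is necessary for (2) to reach the minimax exponent. We do not know whether the particular adaptive MST-DFS rule is sufficient.

Averaging fits also differs polynomially from adding penalties. The sum of $d$ weighted chain penalties, one for each coordinate direction, is the grid total variation and gives a nearly minimax estimator. No convex average of separate fixed-chain fits does so.

Several questions remain. A logarithmic gap is left when $K$ grows with $n$. Our upper bounds treat one coefficient on a regular grid, and Algorithm 1 uses unequal weights and a known $\sigma$. The lower bound does not cover tree penalties or combinations of fits with negative coefficients. The results are asymptotic in $N$, and we have not studied their finite-sample performance.

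## Appendix A. Proofs

### A.1. Preliminaries

When one chain is under discussion, number the sites $1,\dots,n$ along it and put $w_0=w_n=0$. An *interval* is a nonempty set $I=(a,b]$ of consecutive positions. Write $w(\partial I)=w_a+w_b$ and $z(I)=\sum_{i\in I}z_i$.

The optimality conditions, in their taut string form (Mammen and van de Geer, 1997), state that $f=F(y)$ if and only if the sums $u_j=\sum_{i\le j}(f_i-y_i)$ satisfy
$$|u_j|\le w_j\ \ (0\le j\le n),\qquad u_j=w_j\operatorname{sign}(f_{j+1}-f_j)\ \text{ whenever } f_{j+1}\ne f_j. \tag{3}$$
We use four standard facts.

**(F1)** $F(y)$ has the same mean as $y$, and $F(t1-y)=t1-F(y)$ for real $t$. By Moreau's decomposition, $y-F(y)$ is the projection of $y$ onto the closed, symmetric, convex set whose support function is $\Omega$. In particular, $F$ is 1-Lipschitz and $F(0)=0$.

**(F2)** If $F_i(y)>t$, then some interval $I\ni i$ satisfies
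$$y(I)>t|I|+w(\partial I).$$
Indeed, take the maximal interval $I=(a,b]$ around $i$ on which $f>t$. Then $u_a=w_a$ and $u_b=-w_b$, so $y(I)=f(I)+w(\partial I)$. This level-set argument also underlies the minmax formulas of Chatterjee (2026) and Chatterjee and Ghoshal (2026).

**(F3)** For almost every $y$, the Jacobian of $F$ is the orthogonal projection $P(y)$ that averages over the maximal constant runs of $F(y)$ (cf. Tibshirani and Taylor, 2012). Indeed, there are finitely many sign patterns of the differences $f_{j+1}-f_j$. On the set of $y$ with a given pattern, (3) shows that $F(y)-P(y)y$ is constant.

**(F4)** Every family of intervals has a disjoint subfamily covering at least half of its union. To see this, take a minimal subcover, order it from left to right, and keep either its odd or its even members. Consequently, for any set $S$, the intervals with $|I\cap S|>|I|/8$ cover at most $16|S|$ sites.

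### A.2. Cheap intervals force a response to noise

Fix the cells and a constant $A\ge1$. Call an interval $I$ *cheap* if some cell $Q$ satisfies
$$|I|+w(\partial I)\le A\,|I\cap Q|. \tag{4}$$
For each cheap $I$, fix one such $Q$ and put $I^\circ=I\cap Q$.

**Lemma 1.** *Let $\beta\in(0,1)$. There are $c_1,C_1>0$, depending only on $A,\beta,\sigma$, such that the following holds. If $n\ge C_1m^2$ and the cheap intervals cover at least $\beta n$ sites, then for every $\theta$ the matrix $\bar P=EP(\theta+\epsilon)$ satisfies*
$$\|\bar P\|_F^2\ge c_1\frac{n}{m^2},\qquad \sum_{\text{cells }Q}1_Q^T\bar P1_Q\ge c_1\frac nm.$$

*Proof.* **Selecting one scale.** By (F4), there are disjoint cheap intervals covering at least $\beta n/2$ sites. By (4), each has length at most $Am$. For $h\ge0$ put
$$q=2^{-h}Am,\qquad \rho=2^{-h/2}\beta/8.$$
The values of $\rho$ sum to less than $\beta/2$. Hence, for some $h$, the intervals with lengths in $(q/2,q]$ cover at least $\rho n$ sites.

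Keep only these intervals, and let $J$ be their number. Then $q\ge1$ and $J\ge\rho n/q$. Each end edge of a kept interval has weight at most $Aq$, and $|I^\circ|\ge q/(2A)$. Moreover,
$$\frac{\rho^2}{q}=\frac{\beta^2}{64Am},\qquad \frac{q^2}{\rho}\le\frac{8A^2m^2}{\beta}. \tag{5}$$

**Forming batches.** Let $\gamma=\max\{1,256A^2/\sigma^2\}$ and $g=\lceil\gamma q\rceil\le2\gamma q$. By (5), a large enough $C_1$ ensures $J\ge5g$. Going from left to right, group the intervals into batches of $5g$ and discard the remainder.

There are at least $J/(10g)$ batches, and their convex hulls are disjoint. So at least half of the batches have a hull of length at most
$$20gn/J\le L:=40\gamma q^2/\rho.$$
Call these batches *short*. The intervals numbered $2g+1,\dots,3g$ within a batch are its *middle* intervals. The short batches contain at least $J/20$ middle intervals in total.

**The fit breaks on both sides of the middle.** Consider a batch with hull $H$. Let $e_0$ be the left end of its first interval, and let $e_1,e_2$ be the right ends of its intervals numbered $g$ and $2g$. The stretches $(e_0,e_1]$ and $(e_1,e_2]$ have lengths $l_1,l_2\ge gq/2$. Put $v=1/l_1+1/l_2\le4/(gq)$.

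Suppose that $F(y)$ is constant on $(e_0,e_2]$. Since $|u_{e_0}|,|u_{e_1}|,|u_{e_2}|\le Aq$ by (3), the means of $y$ over the two stretches differ by at most $2Aqv$. Their difference is Gaussian with variance $\sigma^2v$. Whatever its mean, this event has probability at most
$$\frac{2Aq\sqrt v}{\sigma}\le\frac{4A}{\sigma\sqrt\gamma}\le\frac14.$$
The same argument applies to the last $2g$ intervals of the batch. Thus, with probability at least $1/2$, every run of $F(y)$ that meets a middle interval is contained in $H$.

**Conclusion.** Let $I$ be a middle interval of a short batch. The entries of $P(y)$ are nonnegative and its rows sum to one. So $\sum_{j\in H}\bar P_{ij}\ge1/2$ for $i\in I$, and Cauchy–Schwarz gives $\sum_j\bar P_{ij}^2\ge1/(4L)$.

On the same event, $P(y)1_{I^\circ}$ is supported in $H$ and has sum $|I^\circ|$. Since $P(y)$ is an orthogonal projection,
$$1_{I^\circ}^T\bar P1_{I^\circ}=E\|P(y)1_{I^\circ}\|^2\ge\frac{|I^\circ|^2}{2L}.$$
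The sets $I^\circ$ are disjoint, each lies in one cell, and $\bar P$ has nonnegative entries. Summing over the middle intervals gives
$$\|\bar P\|_F^2\ge\frac J{20}\cdot\frac q2\cdot\frac1{4L}\ge\frac{\rho^2n}{6400\gamma q^2},\qquad 
\sum_Q1_Q^T\bar P1_Q\ge\frac J{20}\cdot\frac{q^2}{8A^2L}\ge\frac{\rho^2n}{6400\gamma A^2q}.$$
The lemma follows from (5) and $q\le Am$. ∎

### A.3. Proof of Theorem 1

Let $r_0=\max\{(N/K)^{1/(2d+1)},N^{1/(3d+1)}\}$, and let $r$ be the largest power of two that is at most $r_0$. Then
$$\frac rN\ge\frac{\phi_K}4,\qquad \frac1{Km^2}+\frac1{m^3}\ge\frac{r_0}N\ge\frac{\phi_K}2. \tag{6}$$
Also $N^{1/(3d+1)}/2\le r\le N^{1/(2d+1)}$. Hence $r$, $N/r$ and $n/m^2$ all tend to infinity with $N$, uniformly in $K$. In Steps 1–4 we take $\lambda_2=0$.

**Step 1: Constants.** For a chain and a site $i$, put $M=\max_{I\ni i}|\epsilon(I)|/|I|$. At most $h$ intervals of length $h$ contain $i$, so
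$$P(M>x)\le\sum_{h\ge1}2he^{-hx^2/(2\sigma^2)}.$$
Hence $E(1+M)^2\le C_0$ for some $C_0\ge1$ depending only on $\sigma$. Put $\alpha=1/(256C_0)$. By the same union bound, there is $t_0>0$, depending only on $\sigma$, such that
$$P\{\,|\epsilon(I)|>t_0+|I|/8\text{ for some }I\ni i\,\}\le\alpha. \tag{7}$$
Set $A=4(1+t_0)$ and $\eta=\min\{\alpha/64,1/(4d)\}$.

**Step 2: The signals.** Write sites as $x=(x_1,\dots,x_d)$. For $0\le j\le N/r-2$, define a slab and its floor by
$$W_j=\{x:\ x_1\ge r,\ jr\le x_d<(j+1)r\},\qquad T_j=\{x\in W_j:\ x_d=jr\}.$$
The slabs are disjoint unions of cells with a common size $W\in[rN^{d-1}/2,\ rN^{d-1}]$. Together they contain at least $n/4$ sites.

Let $s=\lfloor\eta W/m\rfloor$. For large $N$ we have $s\ge1$ and $r\ge1/\eta$. Draw $j$ uniformly, let $Z$ be the union of $s$ cells drawn uniformly without replacement from $W_j$, and put $S=T_j\cup Z$.

The set $S$ is connected because each selected cell meets the floor. Its complement is connected for the following reason. The top face $x_d=N-1$ avoids $S$. A site outside $S$ with $x_d\ge jr$ reaches that face by increasing $x_d$. A site with $x_d<jr$ reaches it by first moving to $x_1=0$. Finally,
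$$\mathrm{TV}(1_S)\le2N^{d-1}+N^{d-2}+2d\,r^{d-1}s\le3N^{d-1}.$$
So $1_S$ and $1-1_S$ are two-cluster signals. Let $\nu$ be the law of $1-1_S$. By (F1) and the symmetry of the noise, these two signals have the same MSE when $\lambda_2=0$. We work with $\theta=1_S$ until Step 5.

Let $U_k(\lambda_1)$ be the union of the cheap intervals of chain $k$ when its weights are multiplied by $\lambda_1$. This set shrinks as $\lambda_1$ grows. Define
$$\mathcal L=\Big\{\lambda_1>0:\ \sum_k\pi_k|U_k(\lambda_1)|<\alpha n/2\Big\}.$$

**Step 3: If $\lambda_1\notin\mathcal L$, the variance is large.** The chains with $|U_k(\lambda_1)|\ge\alpha n/4$ have total $\pi$-mass at least $\alpha/4$. Lemma 1 applies to each of them with $\beta=\alpha/4$. Let $\bar P_k$ be the expected Jacobian of the $k$th fit, and put $\bar P=\sum_k\pi_k\bar P_k$.

By (F3) and Gaussian integration by parts, $E[\hat\theta\epsilon^T]=\sigma^2\bar P$. Bessel's inequality then gives the classical variance bound (cf. Cacoullos, 1982)
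$$E\|\hat\theta-\theta\|^2\ge E\|\hat\theta-E\hat\theta\|^2\ge\sigma^2\|\bar P\|_F^2.$$
We bound the right side in two ways. Since all entries are nonnegative,
$$\|\bar P\|_F^2\ge\sum_k\pi_k^2\|\bar P_k\|_F^2\ge\frac{(\alpha/4)^2}{K}\cdot\frac{c_1n}{m^2}.$$
By Cauchy–Schwarz over the $nm$ ordered pairs of sites that share a cell,
$$\|\bar P\|_F^2\ge\frac1{nm}\Big(\sum_Q1_Q^T\bar P1_Q\Big)^2\ge\Big(\frac{\alpha c_1}4\Big)^2\frac n{m^3}.$$
By (6), the MSE is at least $c\phi_K$. This holds for every signal.

**Step 4: If $\lambda_1\in\mathcal L$, the bias is large.** Assume that $\mathcal L$ is nonempty. The sets $U_k(\lambda_1)$ are nested in $\lambda_1$ and take finitely many values. So there are sets $U_k^*$ that contain $U_k(\lambda_1)$ for all $\lambda_1\in\mathcal L$ and satisfy $\sum_k\pi_k|U_k^*|<\alpha n/2$.

In addition to $(j,Z)$ and $\epsilon$, draw a chain index $k\sim\pi$ independently and a site $i$ uniformly from $Z$. Let $Q$ be the cell of $i$, and put $S'=T_j\cup(Z\setminus Q)$. Intervals and $M$ now refer to chain $k$. Let $\mathcal B$ be the union of the following three events, none of which involves $\lambda_1$.

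- **The event $i\in U_k^*$.** The site $i$ is uniform on a set of at least $n/4$ sites and is independent of $k$. So this event has probability at most $2\alpha$.
- **The event that $|I\cap S'|>|I|/8$ for some $I\ni i$.** Given $k$, $j$ and $Z\setminus Q$, the site $i$ is uniform on $W_j\setminus(Z\setminus Q)$, which has at least $W/2$ sites. Also $|S'|\le W/r+sm\le2\eta W$. By (F4), this event has probability at most $64\eta\le\alpha$.
- **The event in (7).** It has probability at most $\alpha$.

Thus $P(\mathcal B)\le4\alpha$.

Fix $\lambda_1\in\mathcal L$, and let $X$ be the value of the $k$th fit at $i$. Suppose that $X>1/2$ and $\mathcal B$ does not occur. By (F2), some $I\ni i$ satisfies
$$\tfrac12|I|+\lambda_1w(\partial I)<y(I)\le|I\cap Q|+\tfrac18|I|+t_0+\tfrac18|I|.$$
Since $|I\cap Q|\ge1$, this gives $|I|+\lambda_1w(\partial I)\le4(1+t_0)|I\cap Q|$. So $I$ is cheap and $i\in U_k^*$, which is a contradiction.

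By (F2) and $\theta\le1$, we also have $X\le1+M$ in every case. Hence, simultaneously for all $\lambda_1\in\mathcal L$,
$$X\le\tfrac12+(1+M)1_{\mathcal B},\qquad E[(1+M)1_{\mathcal B}]\le\sqrt{4\alpha C_0}=\tfrac18.$$
By Markov's inequality, with probability at least $1/2$ over $(j,Z)$, the conditional expectation of $(1+M)1_{\mathcal B}$ is at most $1/4$. For such $(j,Z)$ and every $\lambda_1\in\mathcal L$, the average of $E\hat\theta_i$ over $i\in Z$ is at most $3/4$, whereas $\theta_i=1$ there. Therefore
$$E\|\hat\theta-\theta\|^2\ge\frac{sm}{16}\ge\frac{\eta\,rN^{d-1}}{64}\ge c\,n\phi_K.$$
Steps 3 and 4 prove (i) for $\lambda_2=0$.

**Step 5: The group lasso penalty.** Now let $\theta=1-1_S$, whose mean $\bar\theta$ is at least $1/2$. Let $f_k$ be the $k$th fit with $\lambda_2=0$. The fit with $\lambda_2>0$ is $s_kf_k$, where $s_k=(1-\lambda_2/\|f_k\|)_+$ and $s_k=0$ if $f_k=0$ (Zhou et al., 2012; Zhong et al., 2023, Theorem 1). This identity holds for all our weights, because $\partial\Omega_k(f_k)\subseteq\partial\Omega_k(s_kf_k)$ by homogeneity.

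Put $\mu=\min\{\lambda_2,\sqrt n\}$. Since $\|f_k\|\le\|y\|$, we have $\|f_k-s_kf_k\|\le\mu\max\{1,\|y\|/\sqrt n\}$. Hence
$$E\|\hat\theta_{\lambda_1,\lambda_2}-\hat\theta_{\lambda_1,0}\|^2\le(2+\sigma^2)\mu^2. \tag{8}$$
Let $B=2\sqrt{1+\sigma^2}$. The event $\{\bar y\le\bar\theta,\ \|y\|\le B\sqrt n\}$ has probability at least $1/4$. On this event, every $s_k$ is at most $1-\mu/(B\sqrt n)$. So the mean of $\hat\theta_{\lambda_1,\lambda_2}$ is at most $\bar\theta-\mu/(2B\sqrt n)$, and
$$E\|\hat\theta_{\lambda_1,\lambda_2}-\theta\|^2\ge\mu^2/(16B^2).$$
Together with (8), this gives $\mathrm{MSE}(\hat\theta_{\lambda_1,0},\theta)\le C\,\mathrm{MSE}(\hat\theta_{\lambda_1,\lambda_2},\theta)$, which proves (i).

**Step 6: Data-dependent tuning.** Fix a signal for which (i) holds. For each candidate pair $\lambda$, the estimator is an average of proximal maps, so $Y_\lambda=\|\hat\theta_\lambda-\theta\|$ is a 1-Lipschitz function of $\epsilon$. The Gaussian Poincaré inequality gives $EY_\lambda\ge\sqrt{cn\phi_K}-\sigma$. Gaussian concentration over at most $e^{\sqrt n}$ candidates then gives
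$$E\min_\lambda Y_\lambda\ge\sqrt{cn\phi_K}-\sigma-\sqrt2\,\sigma n^{1/4}.$$
Since $\sqrt{n\phi_K}\ge n^{2/7}$, the first term dominates for large $N$. Jensen's inequality proves (ii). ∎

### A.4. Lemmas for the upper bounds

The first lemma reduces the analysis to pure noise.

**Lemma 2.** *Let $\hat\theta(\cdot)=\sum_k\pi_kF_k(\cdot)$. For all $\theta,\theta',\epsilon$,*
$$\|\hat\theta(\theta+\epsilon)-\theta\|\le\|\hat\theta(\epsilon)\|+\|\theta-\theta'\|+\max_k\sqrt{2\Omega_k(\theta')}.$$

*Proof.* For one chain, let $G(y)=y-F(y)$ be the projection in (F1). Projections are firmly nonexpansive, and the range of $G$ is symmetric with support function $\Omega$. Therefore
$$\|G(\theta'+\epsilon)-G(\epsilon)\|^2\le\langle G(\theta'+\epsilon)-G(\epsilon),\theta'\rangle\le2\Omega(\theta').$$
Since $G$ is 1-Lipschitz,
$$\|F(\theta+\epsilon)-\theta-F(\epsilon)\|=\|G(\theta+\epsilon)-G(\epsilon)\|\le\|\theta-\theta'\|+\sqrt{2\Omega(\theta')}.$$
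Averaging over the chains completes the proof. ∎

The second lemma is a discrete Poincaré inequality.

**Lemma 3.** *For $\theta\in[0,1]^{\mathcal V}$, let $\theta'$ replace $\theta$ by its mean on each cell. Let $\mathrm{TV}_r(\theta')$ be the total variation of the cell means on the coarse grid. Then*
$$\|\theta-\theta'\|^2\le r\,\mathrm{TV}(\theta),\qquad \mathrm{TV}_r(\theta')\le(r/m)\,\mathrm{TV}(\theta).$$

*Proof.* In a cell $Q$,
$$\sum_{x\in Q}|\theta_x-\theta'_x|\le m^{-1}\sum_{x,x'\in Q}|\theta_x-\theta_{x'}|.$$
Join $x$ to $x'$ by changing the coordinates one at a time in a fixed order. Each edge is used by at most $r^{d+1}$ ordered pairs. Since $|\theta_x-\theta'_x|\le1$, summing over the cells gives the first bound.

The means over adjacent cells $Q$ and $Q+re_j$ differ by at most $m^{-1}\sum_{x\in Q}|\theta_x-\theta_{x+re_j}|$. Each grid edge lies on at most $r$ of the segments from $x$ to $x+re_j$. This gives the second bound. ∎

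The third lemma bounds the fit to pure noise. Its order $\lambda^{-2}$ is that of the energy of a Brownian taut string (Lifshits and Setterqvist, 2015).

**Lemma 4.** *Consider a chain of $L$ sites whose $L-1$ weights are all at least $\lambda>0$, and let $\bar\epsilon$ be the mean of its noise.*

*(a) For every site $i$, $\{EF_i(\epsilon)^4\}^{1/2}\le C(\lambda^{-2}+L^{-1})$.*

*(b) If $\lambda^2\ge\sigma^2L\log(eK')$ for some $K'\ge1$, then $E\{F_i(\epsilon)-\bar\epsilon\}^2\le C/(K'L)$.*

*Proof.* Suppose that $F_i(\epsilon)>t>0$. By (F2), either $\bar\epsilon>t$, or some $I\ni i$ has $\sum_{j\in I}(\epsilon_j-t)>\lambda$. In the second case, the partial sums of $\epsilon_j-t$ exceed $\lambda/2$ either going right from $i$ or going left from $i-1$.

The process $\exp\{2t\sigma^{-2}\sum(\epsilon_j-t)\}$ is a martingale with mean one. So each of these two events has probability at most $e^{-t\lambda/\sigma^2}$. By symmetry,
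$$P(|F_i(\epsilon)|>t)\le4e^{-t\lambda/\sigma^2}+P(|\bar\epsilon|>t).$$
Integrating gives (a).

By (3), $F(\epsilon)$ equals the constant $\bar\epsilon$ unless some partial sum of $\epsilon_j-\bar\epsilon$ exceeds $\lambda$ in absolute value. These partial sums are values of a Brownian bridge. The exceptional event therefore has probability at most $2e^{-2\lambda^2/(\sigma^2L)}\le2(eK')^{-2}$. Cauchy–Schwarz and (a) give (b). ∎

### A.5. Proof of Theorem 2

Take $\theta'$ as in Lemma 3. The chain follows a path in the coarse grid, so
$$\Omega(\theta')\le m\,\mathrm{TV}_r(\theta')\le r\,\mathrm{TV}(\theta)\le\tau nr/N.$$
Lemmas 2, 3 and 4(a) give
$$\mathrm{MSE}\le C\big(r/N+r^{-2d}+n^{-1}\big)\le Cn^{-2/(2d+1)}.\qquad∎$$

### A.6. Proof of Theorem 3

We have $m\ge K'\ge\Lambda$, so $\ell\ge1$. For large $N$ we also have $r^{d+1}\le N$, so $\ell$ divides $N/r$. Each block has $L=m\ell$ sites, where
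$$m^2/(2\Lambda)\le L\le m^2/\Lambda.$$

**The signal terms.** Take $\theta'$ as in Lemma 3. It is constant on cells, so the infinite weights contribute nothing to $\Omega_k(\theta')$.

Each step along a line consists of one coarse edge in the first direction, followed by at most one in the second direction, where the second coordinate is read cyclically. For fixed $k$, no edge is used twice. There are $(N/r)^{d-1}$ wrap-around edges, and the difference across each is at most one. Hence
$$\Omega_k(\theta')\le\sigma m\{\mathrm{TV}_r(\theta')+(N/r)^{d-1}\}\le Cnr/N.$$
Also $\|\theta-\theta'\|^2\le\tau nr/N$.

**The noise term.** Let $\Pi_k$ be the projection that averages over the blocks of chain $k$. The zero weights separate the blocks, and $(\sigma m)^2\ge\sigma^2L\Lambda$. So Lemma 4(b) gives
$$E\|F_k(\epsilon)-\Pi_k\epsilon\|^2\le Cn/(K'L). \tag{9}$$
It remains to bound the average of the $\Pi_k\epsilon$. We count overlaps between directions, as in Córdoba's (1977) argument for the Kakeya maximal function.

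Suppose that blocks of chains $k\ne l$ share cells with first coordinates $a_0$ and $a$. Then
$$\lfloor ka/K'\rfloor-\lfloor ka_0/K'\rfloor\equiv\lfloor la/K'\rfloor-\lfloor la_0/K'\rfloor\pmod{N/r}.$$
Both sides lie between $0$ and $a-a_0$, so they are equal. It follows that $|k-l|\,|a-a_0|<2K'$. The two blocks therefore share at most $5K'/|k-l|$ cells.

Write $B_k(i)$ for the block of chain $k$ that contains site $i$. Then $\operatorname{tr}\Pi_k=n/L$, and for $k\ne l$,
$$\operatorname{tr}(\Pi_k\Pi_l)=\sum_i\frac{|B_k(i)\cap B_l(i)|}{L^2}\le\frac{5nmK'}{|k-l|L^2}.$$
Since $\sum_{l\ne k}|k-l|^{-1}\le2\Lambda$,
$$E\Big\|\frac1{K'}\sum_k\Pi_k\epsilon\Big\|^2=\frac{\sigma^2}{K'^2}\sum_{k,l}\operatorname{tr}(\Pi_k\Pi_l)\le\sigma^2n\Big(\frac1{K'L}+\frac{10m\Lambda}{L^2}\Big). \tag{10}$$

**Combining the bounds.** Lemma 2, (9), (10) and the choice of $r$ give
$$\mathrm{MSE}\le C\Big(\frac rN+\frac{\Lambda}{K'r^{2d}}+\frac{\Lambda^3}{r^{3d}}\Big)\le C\frac{r^*}N
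=C\max\Big\{\Big(\frac{\Lambda}{K'n^2}\Big)^{1/(2d+1)},\Big(\frac\Lambda n\Big)^{3/(3d+1)}\Big\}.$$
If $K'=K$, this is the claim, since $\Lambda\le\log(en)$. Otherwise $K'\ge n^{1/(3d+1)}/2$. The first term in the maximum is then at most $(2\Lambda)^{1/(2d+1)}n^{-3/(3d+1)}$, which is at most twice the second. ∎

### A.7. Proof of Corollary 1

Two-cluster signals belong to $\Theta$, so Theorem 1 gives the lower bound. The last display of A.6 gives the upper bound, because $\Lambda\le\log(en)$ and $1/(2d+1)\le3/(3d+1)$. For fixed $K$, Theorem 2 gives $\mathcal R_K\le\mathcal R_1\le Cn^{-2/(2d+1)}$, which matches the lower bound. ∎
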